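# Quadratic Network Game Filters Can Need Exponential Precision and Are PosSLP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated network games with Gaussian signals and quadratic payoffs are studied. Myopic Bayesian agents can find their equilibrium actions in these games with polynomially many arithmetic operations, by running the Quadratic Network Game (QNG) filter of Eksin, Molavi, Ribeiro and Jadbabaie. This paper gives worst-case lower bounds for the same task when numbers are written in bits. There are undirected networks of $N$ agents, with identically distributed signals and no payoff externalities, in which a filter gain has size $2^{2^{\Omega(N)}}$. One agent in these networks must read $2^{\Omega(N)}$ bits of its neighbors' actions to reproduce its action at a given stage to statistical accuracy. In the same class of games it is PosSLP-hard to approximate an action at a given stage within a small constant, or to tell a posterior variance of $O(1/N)$ from one of at least $N^{-1/2-\varepsilon}$. With two nonzero payoff externalities, the limiting variance is also PosSLP-hard to approximate. For diagonally dominant games with rational data, a PosSLP oracle solves all of these computational problems.

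## I. Introduction

A rational agent who watches its neighbors must work out how much of what they do is new information and how much is an echo of what it already knows. With discrete signals this inference is NP-hard [4], and even PSPACE-hard [5]. Gaussian signals are the standard exception. Beliefs stay Gaussian, actions stay linear in the signals, and inference becomes linear algebra. Mossel, Olsman and Tamuz [2] used this to give an efficient algorithm for agents who only estimate a state. Eksin, Molavi, Ribeiro and Jadbabaie [1] extended the approach to games with payoff externalities through the Quadratic Network Game (QNG) filter, whose gains can be computed before play begins.

Both algorithms are efficient if an operation on real numbers has unit cost. The authors of [2] point out that this convention sets numerical stability aside. It is natural to hope that a more careful implementation would need only polynomially many bits, at least for approximate answers. This paper shows that exponential precision can be unavoidable, and that even coarse approximation of the filter is as hard as general polynomial-time computation with exact arithmetic.

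The lower bounds of [4], [5] do not cover Gaussian signals, and [5] cites the Gaussian model as the tractable contrast. We know of no earlier hardness result or exponential precision bound for this model. Several ingredients of our construction have precedents. Layered Gaussian networks, and the information they lose through shared sources, are studied in [6], [7]. Gadgets of least-squares agents that carry out algebraic operations are used in [8] to design acyclic networks that aggregate information. Assigning each agent one stage at which its action matters is a device of [5], where the auxiliary agents have no signals. Here every agent has an equally informative signal, and the auxiliary signals must be cancelled exactly. The problem PosSLP was introduced in [9]. It was used to prove hardness of approximating Nash equilibria in [11], and hardness of neural network training in the bit model in [12].

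The games are described in Section II. In Section III we show that an undirected network of identical agents can evaluate any layered circuit of projections exactly (Lemma 3). In Section IV we show that such circuits can add and multiply (Lemma 5).

Section V constructs networks with doubly exponential gains, in which no rule can recover a certain action from observations of subexponential precision (Theorem 1). This bound is unconditional. Section VI proves PosSLP-hardness of approximating actions and variances at a given stage (Theorem 2). Neither theorem uses payoff externalities, and each is accompanied by an upper bound (Propositions 1 and 2). Without externalities the limit of play is easy to predict, because everyone learns the average signal [3], [2]. Section VII shows that two nonzero externalities make the limit hard as well (Theorem 3).

**Notation.** Vectors are in boldface and norms are Euclidean. We write $\mathbf e_i$ for a standard basis vector, $\mathbf 1$ for the all-one vector, and $\mathbf 1_A$ for the indicator of a set $A$. The average of the signals in $A$ is $\bar x_A$, and the average of all signals is $\bar x$.

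## II. Gaussian Games and Information Spaces

We use the scalar model of [1]. There are $N$ agents on a connected undirected graph, and $\mathcal N(i)$ is the set of neighbors of $i$. The state $\theta\in\mathbb R$ has a flat prior. Agent $i$ receives $x_i=\theta+\epsilon_i$, where the $\epsilon_i$ are independent centered Gaussians with variances $c_i>0$. At each stage $t=0,1,\dots$ it chooses an action and earns

$$-\tfrac12a_i^2+\sum_{j\ne i}\beta_{ij}a_ia_j+\delta a_i\theta .$$

Its history $h_{i,t}$ consists of $x_i$ and the actions $a_j(s)$ with $j\in\mathcal N(i)$ and $s<t$. The graph and the parameters are common knowledge. Writing $\mathbf E_{i,t}$ for expectation given $h_{i,t}$, myopic Bayesian Nash equilibrium play satisfies

$$a_i(t)=\delta\,\mathbf E_{i,t}[\theta]+\sum_{j\neq i}\beta_{ij}\mathbf E_{i,t}[a_j(t)].\tag{1}$$

All our games are *diagonally dominant*, meaning that $\sum_{j\ne i}|\beta_{ij}|<1$ for every $i$. Then (1) has a unique solution that is linear in $\mathbf x$, and play is constant from stage $N^2$ on (Appendix B). We write $t=\infty$ for this limit.

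A game is *standard* if $\delta=1$ and all $c_i=1$. It is *informational* if, in addition, all $\beta_{ij}=0$. In that case $a_i(t)=\mathbf E_{i,t}[\theta]$, which is the setting of [1, Remark 4] and of [2].

Identify each linear function of $\mathbf x$ with its coefficient vector. The *information space* $W_{i,t}\subseteq\mathbb R^N$ is the span of the entries of $h_{i,t}$. It contains $a_i(t)$. Let $\mathbf y_{i,t}$ be the orthogonal projection of $\mathbf 1$ onto $W_{i,t}$. In a standard game the projection of $\mathbf x$ onto $W_{i,t}$ is $\theta\mathbf y_{i,t}$ plus white noise. The posterior mean and variance of $\theta$ are therefore

$$\mathbf E_{i,t}[\theta]=\frac{\mathbf y_{i,t}^T\mathbf x}{\|\mathbf y_{i,t}\|^2},\qquad M^i_{\theta\theta}(t)=\frac1{\|\mathbf y_{i,t}\|^2}.\tag{2}$$

This variance is the least variance of an unbiased estimator in $W_{i,t}$. It equals $1/N$ exactly when $i$ has learned the sufficient statistic $\bar x$. The QNG filter computes the mean by the recursion

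$$\mathbf E_{i,t+1}[\theta]=\mathbf E_{i,t}[\theta]+K^i_\theta(t)\big(\mathbf a_{\mathcal N(i)}(t)-\mathbf E_{i,t}[\mathbf a_{\mathcal N(i)}(t)]\big).\tag{3}$$

When observations are redundant, the gain $K^i_\theta(t)$ is not unique. Our lower bounds hold for every valid choice.

Two immediate facts are used throughout.

* **(F1)** Vectors in $W_{i,t}$ are supported on the agents within distance $t$ of $i$.
* **(F2)** If $W_{i,t}$ is supported on $A$ and contains $\mathbf 1_A$, then $\mathbf y_{i,t}=\mathbf 1_A$.

### A. Straight-line programs

A straight-line program starts from the constant $1$. Each instruction adds, subtracts or multiplies two earlier values. **PosSLP** asks whether the final integer is positive, and **EquSLP** asks whether it is zero.

The following facts explain the significance of these problems and are not needed in the proofs. Polynomial time with a PosSLP oracle decides exactly the Boolean problems that constant-free real machines decide in polynomial time [9]. These include the sum-of-square-roots problem. EquSLP is polynomial-time equivalent to identity testing for arithmetic circuits [9]. PosSLP is not known to be in NP, nor to be NP-hard. Under the constructive radical conjecture of [10], PosSLP $\in$ BPP implies NP $\subseteq$ BPP.

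## III. Propagation of Projections

A *projection circuit* over a finite set $\Omega$ has layers $C_1,\dots,C_T$ with $T\ge2$. The first layer has one node $v_\omega$ for each $\omega\in\Omega$, with value $\mathbf w(v_\omega)=\mathbf e_\omega\in\mathbb R^\Omega$. Each later node $v$ has a nonempty set of parents in the preceding layer. Its value $\mathbf w(v)$ is the point of least norm in the affine hull of their values. The entries of every value sum to one. The last layer is a single node $o$.

Such a circuit would describe Bayesian learning if edges were directed and only the first layer had signals. To realize it in an informational game, fix an integer $m\geq1$, put $L=T+2$, and build the following undirected network.

1. Each circuit node is an agent and is joined to its parents.
2. There is a *reference path* $r_0,\dots,r_T$. Every node of $C_k$ is joined to $r_{k-1}$ and $r_k$.
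3. For each $\omega$ there is a *lane*, which is a path $\ell_{\omega,1},\dots,\ell_{\omega,L}$. Its first agent is joined to $r_0$ and $v_\omega$. Its last agent is joined to a set $S_\omega$ of $m$ leaves, called *sources*.

Let $J$ be the set of agents that are not sources, so that $N=|J|+m|\Omega|$. The distance to the nearest source is

$$L+k\ \text{ from a node of } C_k,\qquad L+k+1\ \text{ from } r_k.\tag{4}$$

The purpose of the reference path is to deliver $\bar x_J$ to each layer just as the source signals arrive.

Define the *levels* of lane $\omega$ by $\Lambda_{\omega,j}=\{\ell_{\omega,j}\}$ for $j\le L$ and $\Lambda_{\omega,L+1}=S_\omega$. We first show that a lane reveals one level per stage.

**Lemma 1.** *For $1\le s\le L+1$, the vector $\mathbf 1_{\Lambda_{\omega,s}}$ lies in both $W_{r_0,s}$ and $W_{v_\omega,s}$.*

*Proof.* Drop the index $\omega$, and let $\ell_0$ be either $r_0$ or $v_\omega$. We prove by induction on $s\geq 1$ that $\mathbf 1_{\Lambda_{j+s}}\in W_{\ell_j,s}$ whenever $j\ge0$ and $j+s\le L+1$. For $s=1$ this holds because agents play their signals at stage 0.

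Let $s\ge2$ and $\mathbf y=\mathbf y_{\ell_{j+1},s-1}$, which belongs to $W_{\ell_j,s}$. The levels beyond $j$ are attached to the rest of the network only through $\ell_j$, or through $r_0$ and $v_\omega$ if $j=0$. Let $A$ be the span of the actions of these attaching agents in stages up to $s-2$. The induction that gives (F1) shows that $\mathbf y$ is a vector of $A$ plus a vector supported on levels $j+1,\dots,j+s$.

We have $A\subseteq W_{\ell_j,s}$, since $r_0$ and $v_\omega$ are adjacent. By (F1), vectors in $A$ vanish on level $j+s$.

The induction hypothesis gives $\mathbf 1_{\Lambda_{j+s}}\in W_{\ell_{j+1},s-1}$, so $\mathbf y$ has average $1$ on that level. The sources of a lane are interchangeable, so $\mathbf y$ equals $1$ throughout the level. Hence $\mathbf y-\mathbf 1_{\Lambda_{j+s}}$ is a vector of $A$ plus a vector supported on levels $j+1,\dots,j+s-1$. These levels are single agents whose signals $\ell_j$ already knows. Thus $\mathbf 1_{\Lambda_{j+s}}\in W_{\ell_j,s}$. ∎

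Give position $-j$ to level $j$ of every lane, position $k$ to $r_k$, and position $k-\frac12$ to the nodes of $C_k$. Let $\mathbf I[a,b]$ be the indicator of the agents with position in $[a,b]$. The reference agents play plain averages, whatever the wiring of the circuit.

**Lemma 2.** *For all $k$ and $s$, we have $\mathbf y_{r_k,s}=\mathbf I[k-s,k+s]$. In particular, $\mathbf y_{r_k,L+k}=\mathbf 1_J$ and $\mathbf y_{r_k,L+k+1}=\mathbf 1$.*

*Proof.* The quantity $\lceil|\text{position}-k|\rceil$ changes by at most one along every edge. This is clear except on the edges $\ell_{\omega,1}v_\omega$, where its values are $k+1$ and $\max(k,1)$. By (F1), $W_{r_k,s}$ is supported on positions in $[k-s,k+s]$. By (F2), it suffices to show that it contains $\mathbf I[k-s,k+s]$.

We use induction on $s$. For $s\le1$, agent $r_k$ knows each signal in the interval. For $s\ge2$ and $0<k<T$,

$$\mathbf I[k-s,k+s]=\mathbf y_{r_{k-1},s-1}+\mathbf y_{r_{k+1},s-1}-\mathbf y_{r_k,s-2}\in W_{r_k,s}.$$

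For $s\geq2$, agent $r_0$ observes $\mathbf y_{r_1,s-1}=\mathbf I[2-s,s]$, and Lemma 1 supplies any missing lane levels. Agent $r_T$ observes $\mathbf I[T-s,T+s-2]$, which is the required vector because no position exceeds $T$. ∎

For $\mathbf w\in\mathbb R^\Omega$, write $\hat{\mathbf w}=\sum_\omega w_\omega\mathbf 1_{S_\omega}$.

**Lemma 3.** *Let $v\in C_k$ have value $\mathbf w$. Then*

$$\mathbf y_{v,L+k}=\mathbf 1_J+\frac{\hat{\mathbf w}}{\|\mathbf w\|^2},\qquad \|\mathbf y_{v,L+k}\|^2=|J|+\frac m{\|\mathbf w\|^2}.\tag{5}$$

*If $k\ge2$, all entries of $h_{v,L+k}$ other than the last actions of the parents of $v$ are supported on $J$.*

*Proof.* By Lemma 2, $v$ receives $\mathbf 1_J$ from $r_{k-1}$ at stage $L+k-1$. If $v=v_\omega$, then $W_{v,L+1}$ is supported on $J\cup S_\omega$ and contains $\mathbf 1_{S_\omega}$ by Lemma 1. So (F2) gives (5).

For $k\ge2$, the claim about the history follows from (4) and (F1). By induction, $W_{v,L+k}$ is then the orthogonal sum of two spaces. The first is supported on $J$ and contains $\mathbf 1_J$. The second is spanned by the vectors $\hat{\mathbf w}'$, where $\mathbf w'$ ranges over the values of the parents.

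Minimality of $\mathbf w$ gives $\mathbf w^T\mathbf w'=\|\mathbf w\|^2$ for each parent, while $\mathbf 1^T\mathbf w'=1$. Hence $\mathbf w/\|\mathbf w\|^2$ is the projection of $\mathbf 1\in\mathbb R^\Omega$ onto the span of the parents' values. The map $\mathbf w\mapsto\hat{\mathbf w}$ multiplies inner products by $m$, and (5) follows. ∎

From now on, $\tau=L+T$ denotes the stage at which $o$ evaluates the circuit.

**Remark 1.** These networks converge as fast as their diameter permits. Agent $r_0$ plays $\bar x$ at stage $L+1$, and everyone is within distance $L+1$ of $r_0$. So all agents play $\bar x$ by stage $2L+2$, which is the diameter when $|\Omega|\ge2$. Theorems 1 and 2 thus concern networks with the fast convergence seen in the experiments of [1].

## IV. Arithmetic with Projections

Let $H$ be a power of two and put $d=H-1$. Let $\Omega$ consist of disjoint blocks $\Omega_0,\dots,\Omega_R$ of size $H$, where $R\ge1$, and set $\boldsymbol\mu_k=\mathbf 1_{\Omega_k}/H$. A Hadamard matrix gives vectors $\boldsymbol\phi_1,\dots,\boldsymbol\phi_d$, supported on $\Omega_0$ with entries $\pm1/H$, that are orthogonal to each other and to $\boldsymbol\mu_0$. For $\mathbf p\in\mathbb R^d$ define

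$$[\mathbf p]=\boldsymbol\mu_0+\sum_jp_j\boldsymbol\phi_j,\qquad\text{so that}\qquad H\|[\mathbf p]\|^2=1+\|\mathbf p\|^2 .$$

A node with value $[\mathbf p]$ is said to be *at* $\mathbf p$. If its parents are at points of $\mathbb R^d$, a node is at the point of least norm in their affine hull. In particular, a node with one parent copies it, and a node whose two parents have equal norms is at their midpoint.

A node of the second layer can take as its value the uniform vector on any nonempty subset of $\Omega$. This provides the values

$$[\mathbf 0],\qquad[\pm\mathbf e_j],\qquad\boldsymbol\zeta_k=\tfrac13[\mathbf e_1]+\tfrac23\boldsymbol\mu_k\quad(1\le k\le R).$$

Norms can only decrease along a circuit, so we represent numbers up to a common scale. A layer *stores* a list $(b_1,\dots,b_k)$ of $k<d$ nonzero reals if, for some $\lambda>0$, it has a designated node at each of the points $\pm\lambda b_i\mathbf e_j$. The second layer stores the list $(1)$.

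**Lemma 4.** *Suppose a layer stores $(b_1,\dots,b_k)$. Three more layers with $O(d^2)$ nodes, wired without knowledge of the values $b_i$, can do either of the following:*

*(a) store any list of fewer than $d$ nonzero numbers, each of the form $1/b_i$ or $1/b_i\pm1/b_{i'}$;*

*(b) if $k\ge4$, place a node at a positive multiple of $(1/b_1-1/b_2,\ 1/b_3-1/b_4,\ 0,\dots,0)$.*

*Proof.* Choose signs $s_i$ and distinct coordinates $\pi(i)$. A node whose parents are at the orthogonal points $s_i\lambda b_i\mathbf e_{\pi(i)}$ weights them in proportion to $b_i^{-2}$. It is therefore at

$$\mathbf q=\kappa\sum_i\frac{s_i}{b_i}\mathbf e_{\pi(i)},\qquad\kappa=\frac{\lambda}{\sum_ib_i^{-2}}>0.$$

All points of this form have the same norm.

Take two such points $\mathbf q,\mathbf q'$ and a set $A$ of coordinates. Reversing their signs outside $A$ gives points $\tilde{\mathbf q},\tilde{\mathbf q}'$ of the same form. The first new layer computes these four points. The second computes $(\mathbf q+\mathbf q')/2$ and $(\tilde{\mathbf q}+\tilde{\mathbf q}')/2$, which again have equal norms. The third computes their midpoint. With seven nodes we have obtained $(\mathbf q+\mathbf q')/2$ with its coordinates outside $A$ set to zero.

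For (a), take $A=\{j\}$. Each of $q_j$ and $q'_j$ can be any of the numbers $\pm\kappa/b_i$, or zero because $k<d$. Doing this for every entry, sign and coordinate stores the new list with scale $\kappa/2$.

For (b), take $A=\{1,2\}$, with $(q_1,q_2)=\kappa(1/b_1,1/b_3)$ and $(q'_1,q'_2)=-\kappa(1/b_2,1/b_4)$. ∎

Sums and reciprocals generate products, by a classical special case of Hua's identity.

**Lemma 5.** *(a) Given a straight-line program of length $s$ that computes integers $U$ and $V$, one can construct in polynomial time a node at a positive multiple of $(U,V,0,\dots,0)$. The construction has $H=O(s)$, $O(s)$ layers, and $O(s^3)$ nodes beyond the first layer.*

*(b) For $H=8$ and every $n\ge1$, $O(n)$ further layers of bounded size produce a node at $\lambda\mathbf e_1$ with $0<\lambda\le2^{-2^n}$.*

*Proof.* Two applications of Lemma 4(a) let us keep any entries of a list and append $b\pm b'$ or $(1/b\pm1/b')^{-1}$, where $b,b'$ are entries, provided no zero occurs. We keep the entry $1$ in the list. For positive $b,b'$,

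$$b^2=\Big(\frac1b-\frac1{b+1}\Big)^{-1}-b,\qquad 2bb'=\big((b+b')^2-b^2\big)-b'^2,\qquad\frac b2=\Big(\frac1b+\frac1b\Big)^{-1}.$$

All intermediate quantities are positive. A sum or product of positive entries therefore costs $O(1)$ layers and $O(1)$ places in the list.

For (a), represent each integer in the program as a difference of two positive integers, starting with $1=2-1$. Addition, subtraction and multiplication of such pairs use only sums and products of positive integers. We obtain positive $A_1,\dots,A_4$ with $U=A_1-A_2$ and $V=A_3-A_4$. Store their reciprocals by Lemma 4(a), and then apply Lemma 4(b).

For (b), begin with $(1,2)$ and square the second entry $n$ times, discarding temporary entries. Lists of length at most five suffice. The last layer has nodes at $\lambda\mathbf e_1$ and $\lambda2^{2^n}\mathbf e_1$. Both descend from points of norm one, so $\lambda2^{2^n}\le1$. ∎

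The point $\mathbf p$ produced in this way may be extremely close to the origin. The last node of the circuit removes this scale. Carry $[\mathbf 0]$ and the $\boldsymbol\zeta_k$ forward by copying, and give $o$ parents with values

$$[\mathbf 0],\quad[\mathbf p],\quad\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_R.\tag{6}$$

All the $\boldsymbol\zeta_k$ share an error along $\boldsymbol\phi_1$. How much of this error $o$ can cancel depends only on the direction of $\mathbf p$.

**Lemma 6.** *Let $\rho$ be the squared distance from $\mathbf e_1$ to the span of $\mathbf p$, and put $\gamma=1/R+\rho/4$. The entries of $\mathbf w(o)$ outside $\Omega_0$ sum to $1/(1+\gamma)$, and $\|\mathbf w(o)\|^{-2}=H(1+1/\gamma)$. Consequently,*

$$\frac1{M^o_{\theta\theta}(\tau)}=|J|+Hm\Big(1+\frac1\gamma\Big),\qquad\text{while}\qquad N=|J|+Hm(1+R).\tag{7}$$

*Proof.* We have $\boldsymbol\zeta_k-\boldsymbol\mu_0=\frac23(\boldsymbol\mu_k-\boldsymbol\mu_0+\frac12\boldsymbol\phi_1)$. The affine hull of (6) therefore consists of the points

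$$(1-\sigma)\boldsymbol\mu_0+\sum_{k=1}^R\sigma_k\boldsymbol\mu_k+\frac\sigma2\boldsymbol\phi_1+\eta\sum_jp_j\boldsymbol\phi_j,\qquad\sigma=\sum_k\sigma_k,$$

with $\sigma_k$ and $\eta$ arbitrary. The squared norm of such a point, multiplied by $H$, is

$$(1-\sigma)^2+\sum_k\sigma_k^2+\Big\|\frac\sigma2\mathbf e_1+\eta\mathbf p\Big\|^2.$$

For fixed $\sigma$ the minimum is $(1-\sigma)^2+\gamma\sigma^2$. This is least at $\sigma=1/(1+\gamma)$, where it equals $\gamma/(1+\gamma)$. Equation (7) follows from (2) and (5). ∎

## V. Precision of the Filter

Repeated squaring makes two of the actions observed by $o$ nearly equal. Their difference nevertheless carries a constant fraction of all the information in the network.

**Theorem 1.** *There is a constant $C$ with the following property. For every $n\ge5$ there is an informational game with $N\le Cn$ agents, an agent $o$, and a stage $\tau\le Cn$, such that $a_o(\tau)=\bar x$ and the following hold.*

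*(a) Every linear formula for $a_o(\tau)$ in terms of $h_{o,\tau}$ has a weight of absolute value at least $2^{2^n}/5$. Some entry of $K^o_\theta(\tau-1)$ satisfies the same bound.*

*(b) Suppose that play is exact through stage $\tau-1$. Round the actions in $h_{o,\tau}$ to the nearest multiple of $2^{-B}$, where $0\le B\le2^n-5$. Then for every $\theta$ and every measurable function $\tilde a$ of $x_o$ and the rounded actions,*

$$\mathbf P_\theta\Big(|\tilde a-a_o(\tau)|\ge\frac{1}{10\sqrt N}\Big)\ge\frac12 .$$

*A variant with the same bounds on $N$ and $\tau$, and with all degrees at most $C$, satisfies (a) with the bound $4\cdot2^{2^n}/N$.*

*Proof.* Take $H=8$, $R=1$, and $\mathbf p=\lambda\mathbf e_1$ from Lemma 5(b). Then $\tau$ and $|J|$ are $O(n)$. Put $m=|J|$, so that $N=17m$. Since $\rho=0$, equation (7) gives $a_o(\tau)=\bar x$. Let $A$ and $A_0$ be the actions at stage $\tau-1$ of the parents with values $[\mathbf p]$ and $[\mathbf 0]$.

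(a) Let $\boldsymbol\xi=8\boldsymbol\phi_1-4\boldsymbol\mu_1$. Its entries are $\pm1$ on $\Omega_0$ and $-\frac12$ on $\Omega_1$, and

$$\boldsymbol\xi^T[\mathbf 0]=\boldsymbol\xi^T\boldsymbol\zeta_1=0,\qquad\boldsymbol\xi^T[\mathbf p]=\lambda .$$

Consider the signals $\mathbf x=\hat{\boldsymbol\xi}$. By Lemma 3, all entries of $h_{o,\tau}$ vanish except $A$, and $0<A<\lambda$. Yet $a_o(\tau)=-4m/N=-4/17$. The weight on $A$ in any linear formula, including (3), therefore exceeds $4/(17\lambda)$ in absolute value. Taking $m=1$ instead gives bounded degrees and a weight exceeding $4/(N\lambda)$.

(b) Fix $\theta$. We first show that $A$ and $A_0$ usually round to the same number. By (5), $A_0$ is the average of the signals of $J$ and of the sources of $\Omega_0$. The action $A$ is another unbiased combination of the same signals. Hence $D=A-A_0$ is centered and independent of $A_0$. Let $\sigma_0\le1$ be the standard deviation of $A_0$. By (5),

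$$\operatorname{Var}D=\frac1{|J|+8m/(1+\lambda^2)}-\frac1{|J|+8m}\le\lambda^2\sigma_0^2 .$$

The roundings differ only if $A_0$ is within $|D|$ of a rounding threshold. The density of $A_0$ is unimodal and at most $0.4/\sigma_0$, so its sum over any grid of spacing $2^{-B}$ is at most $2^B+0.8/\sigma_0$. Thus the roundings differ with probability at most

$$2\,\mathbf E|D|\,(2^B+0.8/\sigma_0)\le4\lambda2^B\le\tfrac18 .$$

Let $\tilde a'$ be the result of giving $\tilde a$ the rounding of $A_0$ in place of the rounding of $A$. Every input of $\tilde a'$ comes from a coefficient vector orthogonal to $\hat{\boldsymbol\xi}$. Condition on the component of the noise orthogonal to $\hat{\boldsymbol\xi}$. Then $\tilde a'$ is fixed, while $\bar x$ is Gaussian with standard deviation

$$\frac{|\mathbf 1^T\hat{\boldsymbol\xi}|}{N\|\hat{\boldsymbol\xi}\|}=\frac{4m}{N\sqrt{10m}}>\frac{0.3}{\sqrt N}.$$

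So $|\tilde a'-\bar x|<0.1/\sqrt N$ has probability at most $\frac23(2\pi)^{-1/2}<0.27$. The claim follows because $0.27+\frac18<\frac12$. ∎

The error in (b) is one tenth of the standard deviation of the action itself. Since $\tilde a$ is arbitrary, no reformulation of the filter avoids it. For bounded degrees, exponential growth of the bit length with the stage is also the worst that can happen.

**Proposition 1.** *In an informational game with $N\geq2$ and degrees at most $\Delta$, the action $a_i(t)$ is a linear combination of the entries of $h_{i,t}$ with rational weights of bit length $O((2\Delta+1)^t\log N)$.*

*Proof.* See Appendix A. ∎

## VI. Complexity of the Filter

Large gains do not by themselves rule out a fast algorithm for actions or variances, which are numbers of moderate size. To obtain hardness we convert the sign of an integer into the direction of a vector. The conversion uses the scaled Newton iteration for the sign function, which is familiar from matrix computations [13].

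**Lemma 7.** *From a straight-line program of length $s\geq1$ with output $X$, one can construct in polynomial time a program of length $O(s)$ for integers $U,V$, not both zero, such that $V^2/(U^2+V^2)$ is at most $9^{-2^s}$ if $X>0$, and at least $1-9^{-2^s}$ otherwise.*

*Proof.* Compute $\alpha_j=2^{2^j}$ by repeated squaring, and set $u=2X-1$. Then $1\le|u|\le\alpha_{s+1}$, and $u>0$ exactly when $X>0$. For $j=s,s-1,\dots,0$, replace $u$ by $\frac12(u/\alpha_j+\alpha_j/u)$. This preserves the sign and maps $1\le|u|\le\alpha_j^2$ into $1\le|u|\le\alpha_j$. Writing $u=P/Q$, the step is the division-free update

$$(P,Q)\leftarrow(P^2+\alpha_j^2Q^2,\ 2\alpha_jPQ).$$

At the end $1\le|u|\le2$. Thus $|P-Q|\le|P+Q|/3$ if $X>0$, and $|P+Q|\le|P-Q|/3$ otherwise. Take $U=(P+Q)^{2^s}$ and $V=(P-Q)^{2^s}$. ∎

**Theorem 2.** *Fix $\varepsilon>0$. From a straight-line program with output $X$, one can construct in polynomial time an informational game, an agent $o$, a stage $\tau\le N$, signals $\mathbf x\in\{0,1\}^N$, and the exact history $h_{o,\tau}$ that they generate, such that*

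$$\begin{aligned}X>0&\ \Longrightarrow\ M^o_{\theta\theta}(\tau)\le\frac5{4N}\ \text{ and }\ a_o(\tau)\ge0.95,\\ X\le0&\ \Longrightarrow\ M^o_{\theta\theta}(\tau)\ge N^{-1/2-\varepsilon}\ \text{ and }\ a_o(\tau)\le0.8 .\end{aligned}$$

*Moreover, it is EquSLP-hard to decide whether a given agent in an informational game has learned $\bar x$ by a given stage.*

*Proof.* Apply Lemma 7 and then Lemma 5(a), and attach the output node (6). Then $\rho=V^2/(U^2+V^2)$. Neither $H$ nor $T$ depends on $R$. Counting lane, reference and circuit agents gives $|J|+3\le H\Gamma R$, for an integer $\Gamma$ that is polynomial in $s$ and independent of $R$. The three spare places are used in Section VII.

Let $R$ be the least perfect square with $R\ge100$ and $R\ge(6H\Gamma)^{\lceil1/\varepsilon\rceil}$. Put $m=\Gamma R$. The network has polynomial size, and

$$|J|+3\le Hm,\qquad 6H\Gamma\le R^\varepsilon,\qquad N\ge R^2.\tag{8}$$

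After padding short programs we may assume that $9^{-2^s}\le1/R$. Lemma 7 then gives

$$\gamma\le\frac5{4R}\ \text{ if }X>0,\qquad\gamma\ge\frac14\ \text{ if }X\le0.\tag{9}$$

In the first case, (7) gives $1/M^o_{\theta\theta}(\tau)\ge4N/5$. In the second, it gives

$$1/M^o_{\theta\theta}(\tau)\le6Hm\le R^{1+\varepsilon}\le N^{1/2+\varepsilon}.$$

Let $\mathbf x$ be the indicator of the sources of the lanes outside $\Omega_0$. By Lemma 3, the history of $o$ is zero except for $R$ entries equal to $Hm/(|J|+3Hm/2)$. It can therefore be written down without evaluating the program. By (2), (5) and Lemma 6,

$$a_o(\tau)=\frac{Hm/\gamma}{|J|+Hm(1+1/\gamma)}\in\Big[\frac1{1+2\gamma},\ \frac1{1+\gamma}\Big].$$

The bounds on the action follow from (9).

For the last claim, apply Lemma 5(a) with $(U,V)=(1,X)$, and take $R=m=1$. By (7), agent $o$ has learned $\bar x$ at stage $\tau$ exactly when $\rho=0$, that is, when $X=0$. ∎

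The hardness thus applies to the agent's own decision, with a short and exactly known history as input. It also applies to the offline part of the filter, since the variance does not depend on the signals. The next proposition shows that PosSLP and EquSLP give the exact complexity of these tasks under polynomial-time Turing reductions.

**Proposition 2.** *Consider a diagonally dominant game with rational parameters and signals, and let $t$ be given in unary or be $\infty$. Comparing $a_i(t)$ or $M^i_{\theta\theta}(t)$ with a given rational takes polynomial time with a PosSLP oracle. Testing either of them for equality with a given rational takes polynomial time with an EquSLP oracle.*

*Proof.* See Appendix B. ∎

## VII. Payoff Externalities and Limiting Beliefs

In an informational game every limiting variance is $1/N$, so the result of the circuit is eventually erased. Payoff externalities can preserve it. We add an agent who reports the result once and plays zero ever after, together with a group of agents whose only outside contact is this agent.

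**Theorem 3.** *Fix $\varepsilon>0$. From a straight-line program with output $X$, one can construct in polynomial time a standard, diagonally dominant game with exactly two nonzero coefficients $\beta_{ij}$, and an agent $z$, such that*

$$X>0\ \Longrightarrow\ M^z_{\theta\theta}(\infty)\le\frac3N,\qquad X\le0\ \Longrightarrow\ M^z_{\theta\theta}(\infty)\ge N^{-3/4-\varepsilon}.$$

*Proof.* Start with the network of Theorem 2. Add agents $f,f',g$ and a set $Z$ of $Hm\sqrt R$ agents. Make each of $\{r_T,f,f',g\}$ and $Z\cup\{g\}$ a clique, and join $g$ to $o$. Set

$$\beta_{f'f}=\tfrac12,\qquad\beta_{gf'}=-\tfrac23 .$$

Include all the new agents in $J$. By (8), $|J\setminus Z|\le Hm$. Fix any $z\in Z$.

*The new actions.* At stage 0, equation (1) gives $a_f=x_f$, $a_{f'}=\frac32x_{f'}$ and $a_g=0$. Agents $f$ and $f'$ thus reveal their signals. They have the same closed neighborhood, which is contained in that of $g$. Hence $W_{f,t}=W_{f',t}\subseteq W_{g,t}$ for $t\ge1$, and (1) gives

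$$a_{f'}(t)=\tfrac32a_f(t),\qquad a_g(t)=\mathbf E_{g,t}[\theta]-a_f(t)\qquad(t\ge1).\tag{10}$$

*The circuit still works.* The distances (4) and the proof of Lemma 1 are unchanged. For Lemma 2, give position $T+\frac12$ to $f$ and $f'$, and position $T+\frac32$ to $Z\cup\{g\}$. The agents $f,f',g$ are at distance $T-k+1$ from $r_k$, and $Z$ is one step farther. Because $a_g(0)=0$, the signal $x_g$ leaves $g$ one stage late, and it cannot enter $W_{r_k,s}$ before $s=T-k+2$. So $W_{r_k,s}$ is still supported on positions in $[k-s,k+s]$.

Only the induction step for $r_T$ needs a change. At stage 1 this agent knows $x_o$, $x_f$ and $x_{f'}$. By (10), at stage 2 it knows $\mathbf E_{g,1}[\theta]$, which is the average signal over $\{o,r_T,f,f',g\}\cup Z$. It therefore knows the sum of the signals in $Z\cup\{g\}$. It can then complete $\mathbf I[T-s,T+s-2]$ to $\mathbf I[T-s,T+s]$ for every $s\geq2$.

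Since $L\ge T+\frac32$, Lemma 2 holds with the enlarged set $J$. The only new neighbor of a circuit node is $g$, which is at distance $\tau+1$ from the sources. Hence Lemma 3 and (7) hold as well.

*What $g$ reveals.* Put $\mathbf w=\mathbf w(o)$. Through stage $\tau$, the actions of $g$ are supported on $J$.

The space $W_{g,\tau+1}$ is spanned by $\mathbf y_{o,\tau}$ and by vectors supported on $J$, among them $\mathbf y_{r_T,\tau}=\mathbf 1_J$. So $\mathbf y_{g,\tau+1}=\mathbf y_{o,\tau}$. Agent $f$ also observes $r_T$, but it is at distance $\tau+2$ from the sources. So $\mathbf y_{f,\tau+1}=\mathbf 1_J$. By (5) and (10), $a_g(\tau+1)$ is a nonzero multiple of

$$\hat{\mathbf w}^T\mathbf x/m-\bar x_J.\tag{11}$$

From stage $\tau+2$ on, both $f$ and $g$ have seen $r_T$ play $\bar x$, so $a_g(t)=0$.

*The limit when $X\le0$.* Members of $Z$ observe only each other and $g$. Every vector of $W_{z,\infty}$ is therefore a multiple of $\hat{\mathbf w}$ plus a vector supported on $J$. By (7)–(9),

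$$\frac1{M^z_{\theta\theta}(\infty)}\le|J|+Hm\Big(1+\frac1\gamma\Big)\le Hm(\sqrt R+6)\le2H\Gamma R^{3/2}\le N^{3/4+\varepsilon}.$$

*The limit when $X>0$.* Agent $z$ knows (11) and $\bar x_Z$. Their sum $\hat{\mathbf w}^T\mathbf x/m+(\bar x_Z-\bar x_J)$ is an unbiased estimator of $\theta$. Its variance is

$$\frac{\|\mathbf w\|^2}m+\Big(\frac1{|Z|}-\frac1{|J|}\Big)\le\frac\gamma{Hm}+\frac{Hm}{|Z|^2}\le\frac9{4HmR}.$$

This is at most $3/N$, because $N\le Hm(R+\sqrt R+2)\le\frac43HmR$. ∎

When $X\le0$, agent $z$ never learns the sufficient statistic, and its variance stays polynomially larger than the optimum. When $X>0$, its variance ends within a factor of three of the optimum. By Proposition 2, telling these outcomes apart is equivalent to PosSLP.

## VIII. Conclusion

The QNG filter uses polynomially many arithmetic operations, and we have shown that exact arithmetic is essential to this guarantee. An undirected network of identical Bayesian agents can evaluate an arbitrary straight-line program. As a result, gains can be doubly exponential in the number of agents, and an action can depend on exponentially many bits of the observations. Coarse approximation of actions and variances at a given stage is equivalent to PosSLP. With two payoff externalities, the same is true of limiting variances.

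These are worst-case results on specially built networks with noiseless observation of actions. We do not know whether they extend to trees, or to the Cournot and coordination games of [1], in which every pair of agents has the same nonzero interaction.

## Appendix A: Proof of Proposition 1

We define integer vectors $\tilde{\mathbf y}_{i,t}$ that are positive multiples of $\mathbf y_{i,t}$. Choose a basis of $W_{i,t}$ from $\mathbf e_i$ and the vectors $\tilde{\mathbf y}_{j,s}$ with $j\in\mathcal N(i)$ and $s<t$. Let $A$ have this basis as its columns $A_k$, and put

$$\boldsymbol\nu=\operatorname{adj}(A^TA)A^T\mathbf 1,\qquad\tilde{\mathbf y}_{i,t}=A\boldsymbol\nu=\det(A^TA)\,\mathbf y_{i,t}.$$

Let $\Pi=\prod_k\|A_k\|^2$. Hadamard's inequality gives $\det(A^TA)\le\Pi$, so $\|\tilde{\mathbf y}_{i,t}\|\le\Pi\sqrt N$. By Cramer's rule, $\nu_k=\det(A^TA')$, where $A'$ is $A$ with column $k$ replaced by $\mathbf 1$. Hence $|\nu_k|\le\Pi\sqrt N$ as well.

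With $\eta_t=\max_i\log\|\tilde{\mathbf y}_{i,t}\|$, we have $\log\Pi\le2\Delta\sum_{s<t}\eta_s$ and

$$\eta_t\le\log N+2\Delta\sum_{s<t}\eta_s.$$

By induction, $\eta_t$ and $\log\Pi$ are at most $(2\Delta+1)^t\log N$. The observation corresponding to $A_k$ has weight $\nu_k(\mathbf 1^TA_k)/(\mathbf 1^T\tilde{\mathbf y}_{i,t})$ in $a_i(t)$. This is a ratio of integers of the stated length. ∎

## Appendix B: Proof of Proposition 2

We restate the recursion of [1] in a form that allows redundant observations. Call a linear function of $\mathbf x$ a *contrast* if its coefficients sum to zero. A contrast is a function of the noise alone, and under the flat prior $x_i$ carries no information about the noise. To compute $\mathbf E_{i,t}[\boldsymbol\alpha^T\mathbf x]$, subtract $(\mathbf 1^T\boldsymbol\alpha)x_i$, regress the remainder on the contrasts in $W_{i,t}$, and add the subtracted term back. The estimate of $\theta=x_i-\epsilon_i$ is found in the same way.

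Thus $\mathbf E_{i,t}$ acts linearly on coefficient vectors and preserves their sums. It does not increase the variance of a contrast. It can be computed from a basis of $W_{i,t}$ by Gaussian elimination.

At each stage, (1) is a square linear system in $N^2$ coefficients. In a solution of the homogeneous system, the coefficient sums $b_i$ satisfy $b_i=\sum_j\beta_{ij}b_j$, so they vanish by diagonal dominance. All actions in that solution are then contrasts. Their largest standard deviation $\sigma$ satisfies $\sigma\le\sigma\max_i\sum_j|\beta_{ij}|$, so $\sigma=0$. The system therefore has a unique solution.

If no information space grows in some stage, the same system recurs and play is constant from then on. The dimensions of the spaces sum to at most $N^2$, so $t=\infty$ may be replaced by $t=N^2$.

The whole computation uses polynomially many field operations and zero tests. As in [9], represent each number by a numerator and a denominator in one growing straight-line program. A field operation adds $O(1)$ instructions. A zero test is one EquSLP query or two PosSLP queries. A final comparison is decided by PosSLP queries on the product of the numerator and denominator of a difference. ∎
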